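# Multiclass classification with bandit feedback: tight computational limits under lattice assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study online classification into $K$ classes from one bit of feedback, when the classes are linearly separable with margin $\gamma$. With unlimited computation, the number of mistakes is polynomial in $K$ and $1/\gamma$ and independent of the horizon $T$. We show that no polynomial-time algorithm has such a bound, assuming that learning with errors (LWE) is hard for polynomial time. In fact, when $K$ and $1/\gamma$ are fixed positive powers of $T$, the Banditron's bound $O(\min\{T,\sqrt{KT}/\gamma\})$ cannot then be improved in polynomial time by any power of $T$. Under the same assumption, any fixed rate of uniform label noise raises the optimal polynomial-time exponent of $T$ from $1/2$ to $2/3$. Without noise, we also lower the horizon-free bound on mistakes and time per round from $\exp(\tilde O(\gamma^{-1/2}))$ to $\exp(\tilde O(\gamma^{-2/5}))$, up to polynomial factors. The exponent $2/5$ is optimal if LWE requires nearly exponential time.

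**Keywords** Online learning · Bandit feedback · Mistake bound · Learning with errors

## 1 Introduction

Picture a help desk that routes each incoming request to one of $K$ departments. A department either accepts the request or returns it, without saying where it belongs. A returned request is informative in principle, since it rules out every routing rule that would have made the same choice. It is less clear that a fast algorithm can use this information. For a linear rule, an accepted request gives a conjunction of linear inequalities, whereas a returned one gives a disjunction.

The usual way around this difficulty is to guess at random from time to time and learn from the lucky guesses. This causes a number of mistakes that grows with the number of rounds, even when a perfect linear rule exists. We ask whether efficient algorithms must pay this cost.

**Related work** The Banditron of Kakade et al. (2008) makes $O(\sqrt{KT}/\gamma)$ mistakes on data separable with margin $\gamma$. Its authors asked for an efficient algorithm with a finite mistake bound like that of the Perceptron. Without the efficiency requirement, the optimal bound is $\tilde\Theta(K/\gamma^2)$ (Daniely and Helbertal 2013). Beygelzimer et al. (2019) gave a kernel algorithm with $2^{\tilde O(\min\{K\log^2(1/\gamma),\,\gamma^{-1/2}\log K\})}$ mistakes. They also gave evidence of hardness, for finding a consistent linear rule and for algorithms that ignore negative feedback. To our knowledge, the existence of an efficient algorithm with a polynomial mistake bound has remained open. Efficient algorithms with $\sqrt T$ regret against surrogate losses are known (Beygelzimer et al. 2017; Foster et al. 2018; van der Hoeven 2020).

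Our starting point is the work of Crammer and Gentile (2013). They assume that the class probabilities are exactly linear in the instance, and obtain $O(\log^2T)$ regret efficiently under a margin condition. They contrast this with the separable case, where the comparable algorithm appears to be inefficient. They also run experiments with uniformly corrupted labels, suspecting that such noise could hurt a bandit learner more than a fully informed one. We address both points.

Shalev-Shwartz et al. (2012) describe exploration as a way of trading data for computation, and ask for natural problems in which such trade-offs are provable. Our noise-free lower bounds use the encodings behind the hardness of learning intersections of halfspaces (Klivans and Sherstov 2009; Daniely and Vardi 2021; Tiegel 2024), together with the rare-event trade-off familiar from apple tasting (Helmbold et al. 2000). Our noisy lower bound is inspired by the statistical-query evidence of Diakonikolas et al. (2023) that a noisy halfspace of mass $p$ takes $1/p^2$ examples to find efficiently. Golowich et al. (2024) give a cryptographic separation between exploration and prediction in multi-step reinforcement learning.

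**Our results** The table shows how the number of mistakes grows with $T$, ignoring factors polynomial in $K$, $1/\gamma$ and the dimension.

| | Bandit, unlimited time | Full information, polynomial time | Bandit, polynomial time |
|---|---|---|---|
| No noise | $O(1)$ | $O(1)$ | $T^{1/2}$ |
| Uniform label noise | $O(1)$ | $O(T^{1/2})$ | $T^{2/3}$ |

The upper bounds are standard. We prove that both exponents in the last column are optimal if LWE is hard for polynomial time, even for i.i.d. data. Without noise, the bound $\sqrt{KT}/\gamma$ is optimal in all three parameters up to an arbitrarily small power of $T$, provided $K$ and $1/\gamma$ are powers of $T$ and the bound is below $T$. Under an assumption on local pseudorandom generators, $\Omega(\sqrt T)$ mistakes are necessary already for a large constant number of classes.

For horizon-free bounds, we prove unconditionally that the kernel algorithm makes $K\exp(\tilde O(\gamma^{-2/5}))$ mistakes. If LWE needs nearly exponential time, no algorithm with a smaller exponent than $2/5$ in both mistakes and running time exists.

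## 2 Multiclass bandit learning with a margin

An unknown matrix $U$ has rows $u_1,\dots,u_K\in\mathbb R^d$ and Frobenius norm $\|U\|\le1$. On round $t$ the learner receives $x_t$ with $\|x_t\|\le1$. The instance has a *class* $c_t$ satisfying
$$u_{c_t}^\top x_t\ \ge\ u_i^\top x_t+\gamma\qquad\text{for all }i\ne c_t,\tag{1}$$
where $\gamma\in(0,1]$. The label $y_t$ equals $c_t$ with probability $1-\rho$ and is otherwise uniform on $\{1,\dots,K\}$. Here $\rho\in[0,1)$, and the noise is independent across rounds. The learner outputs $\hat y_t$ and is told only whether $\hat y_t=y_t$.

We count the mistakes
$$M_T=|\{t\le T:\hat y_t\neq c_t\}|.$$
The regret to the Bayes predictor, as defined by Crammer and Gentile, equals $(1-\rho)M_T$. Our upper bounds allow adaptively chosen instances. Our lower bounds use *i.i.d. problems*, in which the instances are drawn independently from one distribution.

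An algorithm may be randomized and is given $T,K,d,\gamma,\rho$. It is *polynomial-time* if its total running time is polynomial in $T$, $K$, $d$, $1/\gamma$ and the bit length of its input. We clock it so that this also holds on data violating (1). Our reductions toss coins with rational biases, and we ignore the exponentially small error of simulating them with fair bits.

### 2.1 Hardness assumptions

In LWE with dimension $n$ and modulus $q$, a secret $s$ is uniform in $\{0,1\}^n$. A sample is a pair
$$(a,\ b=a^\top s+e \bmod q),$$
where $a$ is uniform in $\mathbb Z_q^n$ and $e\sim\chi_n$ is independent of $a$. We fix efficiently samplable distributions $\chi_n$ on the integers in $[-n^2,n^2]$. A distinguisher receives independent LWE samples with a common secret, or independent uniform pairs. Its *advantage* is the difference between its acceptance probabilities in the two cases.

**(A1)** For every efficiently computable modulus $8n^2\le q(n)\le n^{O(1)}$, every polynomial-time distinguisher has advantage $o(1)$.

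**(A2)** For $q=8n^2$ and every $\delta>0$, every distinguisher running in time $2^{n^{1-\delta}}$ has advantage $o(1)$.

For suitable truncated Gaussian errors, (A1) follows from the worst-case quantum hardness of approximating standard lattice problems within polynomial factors (Regev 2009; Brakerski et al. 2013; Peikert et al. 2017; Micciancio 2018). Assumption (A2) is its nearly exponential counterpart.

One result uses the following assumption instead, in the form adopted by Daniely and Vardi (2021).

**(A3)** For every $\sigma>1$ there are $\ell$ and a predicate $\psi:\{0,1\}^\ell\to\{0,1\}$ with the following property. Draw $s\in\{0,1\}^n$ uniformly, and draw $n^\sigma$ independent uniform $\ell$-tuples $I$ of distinct indices. For large $n$, no polynomial-time algorithm distinguishes the pairs $(I,\psi(s_I))$ from pairs $(I,\text{fair bit})$ with advantage above $1/3$.

## 3 The bandit algorithms

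The first algorithm, shown in Fig. 1, is that of Beygelzimer et al. (2019), up to tie-breaking. What is new here is its analysis.

> **Kernel:** $\mathcal K(x,x')=(1-x^\top x'/2)^{-1}$.
>
> **Initialization:** $f_1=\dots=f_K=0$.
>
> **For** $t=1,2,\dots$
> 1. If $f_i(x_t)>0$ for some $i$, output such an $i$. If it is wrong, subtract $\mathcal K(x_t,\cdot)$ from $f_i$.
> 2. Otherwise output a uniformly random $i$. If it is right, add $\mathcal K(x_t,\cdot)$ to $f_i$.

**Fig. 1** The kernel one-versus-rest algorithm

The second algorithm is a form of the Banditron. It keeps a matrix $W$, initially zero, and computes $\tilde y_t=\arg\max_i(Wx_t)_i$. With probability $\varepsilon$ it explores by outputting a uniform label, and otherwise it outputs $\tilde y_t$. Let $h_t=(K/\varepsilon)e_{\hat y_t}$ if it explores and $\hat y_t=y_t$, and let $h_t=0$ otherwise.

- If $\rho=0$, it adds $(e_{\hat y_t}-e_{\tilde y_t})x_t^\top$ to $W$ whenever $h_t\neq0$.
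- If $\rho>0$, it adds $\big(h_t-\frac\rho K\mathbf 1-(1-\rho)e_{\tilde y_t}\big)x_t^\top$ to $W$ on every round.

## 4 Mistake analysis

**Theorem 1** *Let $\rho=0$. There is a bound*
$$B=\exp\Big(O\big(\min\{K,\gamma^{-2/5}\}\log^3(2/\gamma)\big)\Big)$$
*such that the algorithm of Fig. 1 has $\mathbb E M_T\le KB$ for every $T$, and uses $O(K+dB)$ arithmetic operations per round.*

The next proposition collects the bounds used for comparison. They are known or follow by standard arguments.

**Proposition 1** *With $\varepsilon$ suitably tuned, the Banditron of Sect. 3 satisfies*

*(a) $\mathbb EM_T\le 2\sqrt{2KT}/\gamma$ if $\rho=0$;*

*(b) $\mathbb EM_T\le3\big(K/((1-\rho)\gamma)^2\big)^{1/3}T^{2/3}$ if $\rho>0$.*

*Moreover,*

*(c) if $y_t$ is revealed, a polynomial-time algorithm has $\mathbb EM_T\le\sqrt{2T}/((1-\rho)\gamma)$, and the Perceptron has $M_T\le2/\gamma^2$ when $\rho=0$;*

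*(d) a bandit algorithm with unlimited computation has $\mathbb EM_T\le2K^2d\log(5/\gamma)/(1-\rho)^2$.*

### 4.1 Lower bounds without noise

The following reduction is unconditional.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $n\ge4$, $K\ge n+3$, $\gamma\le n^{-5/2}/1000$ and $T\ge2^{14}$. Suppose an algorithm satisfies*
$$\mathbb EM_T\le c\min\Big\{T,\ \frac{\sqrt{KT}}{n^3\gamma}\Big\}\tag{2}$$
*on all noise-free i.i.d. problems with $K$ classes, margin $\gamma$ and $d\le\gamma^{-2}$. Then LWE with dimension $n$ and modulus $8n^2$ can be distinguished with advantage $1/2$, using $2T$ samples, one run of the algorithm and $\mathrm{poly}(T,K,1/\gamma)$ further time.*

**Corollary 1** *Assume (A1). Fix rationals $\alpha,\beta,\delta>0$, and let $K=\lceil T^\alpha\rceil$ and $1/\gamma=\lceil T^\beta\rceil$. For every polynomial-time algorithm and infinitely many $T$, some noise-free i.i.d. problem with $d\le\gamma^{-2}$ forces*
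$$\mathbb EM_T\ \ge\ T^{-\delta}\min\{T,\sqrt{KT}/\gamma\}.$$
*In particular, no polynomial-time algorithm has a mistake bound $\mathrm{poly}(d,K,1/\gamma)\,T^{1/2-\delta}$.*

**Corollary 2** *Assume (A2), fix $\delta\in(0,1)$, and let*
$$F=\mathrm{poly}(d,K,1/\gamma)\,\exp\big(K^{1-\delta}+\gamma^{-\frac25(1-\delta)}\big).$$
*No algorithm with running time $\mathrm{poly}(T)\,F$ has $\mathbb EM_T\le F$ on all noise-free i.i.d. problems.*

Thus neither power in $\min\{K,\gamma^{-2/5}\}$ can be lowered in Theorem 1.

**Theorem 3** *Assume (A3). For every $\delta>0$ there is a constant $K$ with the following property. For every polynomial-time algorithm and infinitely many $T$, some noise-free i.i.d. problem with $K$ classes and $d,1/\gamma\le T^\delta$ forces $\mathbb EM_T\ge\sqrt T/64$.*

Corollary 1 has two further consequences under (A1). First, $U/\gamma$ has zero multiclass hinge loss. Hence the exponent $1/2$ in polynomial-time bounds on mistakes minus hinge loss is optimal, when polynomial dependence on $d$, $K$ and the comparator's norm is allowed.

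Second, by (1), the Euclidean projection of $Ux_t/\gamma$ onto the probability simplex is $e_{c_t}$. Crammer and Gentile require the linear scores to lie in the simplex already. If scores outside it are allowed and are projected onto it, their logarithmic regret can no longer be attained in polynomial time with polynomial dependence on these parameters. This is so even when the best class has probability one.

### 4.2 Label noise

**Theorem 4** *Assume (A1), and fix a rational $\rho\in(0,1)$ and $\delta>0$. For every polynomial-time algorithm and infinitely many $T$, some i.i.d. problem with noise rate $\rho$ and $d,K,1/\gamma\le T^\delta$ forces*
$$\mathbb EM_T\ \ge\ T^{2/3-\delta}.$$

On these same problems, Proposition 1 gives $T^{O(\delta)}$ mistakes with unlimited computation, and $T^{1/2+O(\delta)}$ mistakes in polynomial time with full information.

## 5 Proofs

The proof of Theorem 1 exploits the fact that all rows of $U$ share one norm budget. There are few long rows, and we treat each with a rational function. The scores of short rows have a small range, which makes Chebyshev polynomials cheap for them. Both tools go back to Newman (1964), Beigel et al. (1995) and Klivans and Servedio (2008), and Beygelzimer et al. (2019) use them separately. To combine them, we give all the short rows a common denominator.

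In every lower bound, most instances belong to class 1. We call the other instances *rare*, and we call a prediction other than 1 a *probe*. A learner with few mistakes must concentrate its probes on the rare instances, and we turn this ability into a distinguisher.

### 5.1 Proof of Theorem 1

Set $\mu=\min\{K,\gamma^{-2/5}\}$ and $\lambda=\log(2/\gamma)$. Let $\mathcal X$ be the set of points $x$ in the unit ball that have a class $c(x)$ in the sense of (1). Let $A=c(\mathcal X)$. Rows indexed by $A$ are at least $\gamma$ apart, so at most one of them has norm below $\gamma/2$. Therefore $|A|\le\kappa:=\lceil5/\gamma^2\rceil$.

The *weight* of a polynomial is the sum of the absolute values of its coefficients. It is subadditive and submultiplicative.

**Lemma 1** *For each $i\in A$ there is a polynomial $\Psi_i$ in the scores $z_j=u_j^\top x$, of degree $O(\mu\lambda^2)$ and weight $e^{O(\mu\lambda^3)}$, such that on $\mathcal X$ we have $\Psi_i\ge1$ if $c(x)=i$ and $\Psi_i\le-1$ otherwise.*

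*Proof* For each $j\in A\setminus\{i\}$, put $w_j=z_i-z_j\in[-2,2]$. We construct a rational function $F_j\ge0$ such that
$$F_j\le\frac1{4\kappa}\ \text{ if }c(x)=i,\qquad F_j\ge\frac12\ \text{ if }c(x)=j.\tag{3}$$
Let $R=\gamma^{1/5}$. If $K\le\gamma^{-2/5}$, call every $j$ heavy. Otherwise call $j$ heavy if $\|u_j\|>R$, and light if not. In both cases at most $\mu$ labels are heavy.

*Heavy labels.* Let $L=\lceil\log_2(2/\gamma)\rceil$ and $k=\lceil\log_9(4\kappa)\rceil$. Define
$$N(w)=\prod_{l=0}^L(w+2^{1-l})^k,\qquad F_j=\frac{N(-w_j)^2}{N(w_j)^2+N(-w_j)^2}.$$
For $w\in[\gamma,2]$, all ratios $|2^{1-l}-w|/(2^{1-l}+w)$ are at most 1. For some $l$ we have $w\le2^{1-l}\le2w$, and that ratio is at most $1/3$. Hence $N(-w)^2\le9^{-k}N(w)^2$. Applying this to $w_j$ when $c(x)=i$, and to $-w_j$ when $c(x)=j$, gives (3).

The numerator and denominator have degree $O(\lambda^2)$ and weight $e^{O(\lambda^2)}$. The denominator is always at least $N(0)^2\ge(\gamma/2)^{2k(L+1)}=e^{-O(\lambda^3)}$.

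*Light labels.* Here $\mu=\gamma^{-2/5}$ and $|z_j|\le R$. Put
$$S=2R+\frac{z_i^2}{4R},$$
which does not depend on $j$. Since $S\ge R+|z_i|\ge|w_j|$, we have $w_j/S\in[0,1]$ when $c(x)=i$.

Suppose $c(x)=j$. If $|z_i|\le2R$, then $S\le3R$, so $-w_j/S\ge\gamma/(3R)$. If $|z_i|>2R$, then $-w_j\ge|z_i|/2$ and $S\le3z_i^2/(4R)$, so $-w_j/S\ge2R/3$. In both cases $-w_j/S\ge\gamma^{4/5}/3$.

Let $C_h$ be the Chebyshev polynomial of degree $h=\lceil\gamma^{-2/5}\log_2(4\kappa)\rceil$. It is bounded by 1 on $[-1,1]$, has weight at most $3^h$, and satisfies $C_h(1+y)\ge\frac12(1+\sqrt{2y})^h$ for $y\ge0$. Define
$$F_j=\frac1{4\kappa}\,C_h(1-2w_j/S)^2 .$$
The first part of (3) is immediate. When $c(x)=j$, the value of $C_h$ is at least $\frac12(1+\gamma^{2/5})^h\ge\frac12 2^{h\gamma^{2/5}}\ge2\kappa$, which gives the second part.

Both $S^{2h}$ and $S^{2h}F_j$ are polynomials of degree at most $4h$ and weight at most $(21/R)^{2h}=e^{O(\mu\lambda^2)}$. Also $S^{2h}\ge R^{2h}=e^{-O(\mu\lambda^2)}$.

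*Combining the two.* Let $\Pi$ be the product of the heavy denominators, multiplied by $S^{2h}$ if there are light labels. Then $\Pi\ge\Pi_0$ for a constant $\Pi_0=e^{-O(\mu\lambda^3)}$. By (3), the polynomial
$$\Psi_i=\frac{8\,\Pi}{\Pi_0}\Big(\frac38-\sum_{j\in A\setminus\{i\}}F_j\Big)$$
takes the required values. Its degree and weight follow from the bounds above. ∎

The kernel has the feature map $\Phi(x)=(2^{-l/2}x^{\otimes l})_{l\ge0}$, with $\|\Phi(x)\|^2\le2$. A monomial of degree $l$ in the scores is a linear functional of $\Phi(x)$ with norm at most $2^{l/2}$. So $\Psi_i$ is such a functional, with norm $e^{O(\mu\lambda^3)}$.

If $i\notin A$, then $f_i$ is never updated. If $i\in A$, each update of $f_i$ is a Perceptron update for the binary problem "$c(x)=i$", made on an example with nonpositive signed score. By the Perceptron theorem, the total number of updates is at most $\sum_{i\in A}2\|\Psi_i\|^2\le B$.

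Each mistake in Step 1 causes an update. Each execution of Step 2 causes one with conditional probability $1/K$. Hence $\mathbb EM_T\le KB$. At most $B$ instances are stored, which gives the time bound. ∎

### 5.2 Proof of Proposition 1

(a) The nonzero updates are multiclass Perceptron updates, so there are at most $2/\gamma^2$ of them. A round with $\tilde y_t\ne c_t$ produces one with probability $\varepsilon/K$. Thus $\mathbb EM_T\le\varepsilon T+2K/(\varepsilon\gamma^2)$. Take $\varepsilon=\min\{1,\sqrt{2K/T}/\gamma\}$.

(b) The update has conditional mean $(1-\rho)(e_{c_t}-e_{\tilde y_t})x_t^\top$ and second moment at most $4K/\varepsilon$. The mean has nonpositive inner product with $W$. Its inner product with $U$ is at least $(1-\rho)\gamma$ when $\tilde y_t\neq c_t$. For the final matrix $W$,
$$(1-\rho)\gamma\,\mathbb E|\{t:\tilde y_t\ne c_t\}|\le\mathbb E\langle U,W\rangle\le\sqrt{\mathbb E\|W\|^2}\le2\sqrt{KT/\varepsilon}.$$
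Add $\varepsilon T$ for exploration, and take $\varepsilon^3=\min\{1,K/((1-\rho)^2\gamma^2T)\}$.

(c) Repeat (b) without exploration and with $h_t=e_{y_t}$. The second moment is now at most 2. The bound for $\rho=0$ is the Perceptron theorem.

(d) A $\gamma/2$-net of the Frobenius unit ball gives at most $(5/\gamma)^{dK}$ classifiers, one of which always outputs $c_t$. Weight each classifier by the square root of the likelihood of the feedback so far, and predict by weighted plurality. Let $Z\ge1$ be the total weight divided by the weight of the correct classifier.

In one round, each term of $Z$ is multiplied in expectation by a Hellinger affinity, which is at most 1. On a mistaken round, the classifiers voting for $\hat y_t$ carry at least $1/K$ of the weight. Their feedback law is at total variation distance $1-\rho$ from the true one, so their affinity is at most $1-(1-\rho)^2/2$. By Jensen's inequality,
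$$0\le\mathbb E\log Z\le dK\log(5/\gamma)-\frac{(1-\rho)^2}{2K}\,\mathbb EM_T.\qquad∎$$

### 5.3 Proof of Theorem 2

Suppose a random secret $s$ determines two distributions $D^s_0,D^s_1$ on the unit ball of $\mathbb R^{d_0}$. Suppose it also determines one *default* weight vector and $k$ *rare* weight vectors, with total squared norm at most 1. We call this a *$(k,\gamma_0)$-family* if:

- on the support of $D_0^s$, the default vector wins with margin $\gamma_0$;
- on the support of $D_1^s$, some rare vector wins with margin $\gamma_0$;
- on both supports, the winning score is at least $\gamma_0$.

**Lemma 2** *Take a $(k,\gamma_0)$-family, integers $K\ge k+1$ and $G\ge1$, and $p\in(0,1]$ with*
$$pT\ge32G,\qquad p^2Tk\le G(K-1)/4.\tag{4}$$
*Suppose an algorithm has $\mathbb EM_T\le pT/16$ on all noise-free i.i.d. problems with $K$ classes, dimension $Gd_0$ and margin $\gamma_0/\sqrt G$. Then one run of it distinguishes the following two inputs with advantage $2/3$:*

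*(I) a list of $T$ independent draws from $D_0^s$ and a list of $T$ independent draws from $D_1^s$;*

*(II) two lists of $T$ independent draws from one common distribution.*

*If $G>1$, the distinguisher also draws fresh secrets and classified samples for them.*

*Proof* Split $\mathbb R^{Gd_0}$ into $G$ blocks. Each block $g$ gets an independent secret $s_g$ and an independent uniform injection $\pi_g$ from its rare vectors into $\{2,\dots,K\}$. In block $g$, label 1 receives the default vector, the labels in the image of $\pi_g$ receive the corresponding rare vectors, and all other labels receive zero. Divide all vectors by $\sqrt G$.

Each round picks a uniform block $g$ and is rare with probability $p$. The instance is drawn from $D_1^{s_g}$ if the round is rare and from $D_0^{s_g}$ otherwise, and is placed in block $g$. Given the secrets and injections, this is an i.i.d. problem with margin $\gamma_0/\sqrt G$.

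The distinguisher chooses a uniform block $g^*$ and simulates this problem. It uses its two lists in block $g^*$ and generates everything else itself. A *hit* is a rare round of block $g^*$ whose prediction lies in the image of $\pi_{g^*}$. Let $B=pT/(2G)\ge16$. The distinguisher accepts at the first hit. It rejects after $\lceil B\rceil$ probes in block $g^*$ without a hit, or when the run ends.

Before a hit, it knows the correct feedback in block $g^*$. Label 1 is right exactly when the round is not rare, and every probe is wrong.

In case (I), the simulation agrees with a true run until it stops, and $g^*$ is independent of that run. If it rejects, then either it has seen $\lceil B\rceil$ wrong probes or every rare round of block $g^*$ was a mistake. So block $g^*$ contains at least $B$ mistakes or fewer than $B$ rare rounds. The first event has probability at most $1/8$ by Markov's inequality. The number of rare rounds in the block is binomial with mean $2B$, so the second has probability at most $e^{-B/4}\le e^{-4}$.

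In case (II), continue the run past any hits, answering "wrong" to every probe in block $g^*$. This run is independent of $\pi_{g^*}$. In that block, each prediction is also independent of whether its round is rare, because the instance has the same law either way. The expected number of hits among the first $\lceil B\rceil$ probes is therefore at most
$$\lceil B\rceil\,p\,\frac k{K-1}\le\frac{17}{16}\cdot\frac18 .$$
The advantage is at least $1-\frac18-e^{-4}-\frac{17}{128}>\frac23$. ∎

**Lemma 3** *For $n\ge4$, LWE with modulus $q=8n^2$ yields an $(n+2,\ n^{-5/2}/1000)$-family with $d_0\le3(n+1)^2$. One LWE sample can be converted efficiently into a draw from either $D_0^s$ or $D_1^s$. On uniform pairs, the two conversions give the same distribution.*

*Proof* Given $(a,b)$, let $b'=b$ for $D_1^s$ and $b'=b+q/2\bmod q$ for $D_0^s$. The last claim is then clear. Represent residues in $[0,q)$, and put
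$$N=n+1,\quad\xi=(a,b')/q,\quad\bar s=(s,-1),\quad\theta=\bar s^\top\xi\in(-1,n).$$
Under $D_1^s$, the number $\theta$ is within $1/8$ of an integer $v\in\{-1,\dots,n\}$. Under $D_0^s$ it is at least $3/8$ from every integer.

The instance is
$$x=\tfrac12\big(\xi\xi^\top/N,\ \ \xi/\lceil\sqrt N\rceil,\ \ 1\big),$$
which has norm at most 1. Before normalization, the default vector is $(2N\bar s\bar s^\top,0,0)$, and the rare vector indexed by $v$ is $(0,\,4v\lceil\sqrt N\rceil\bar s,\,\frac18-2v^2)$. Their scores are
$$\theta^2\qquad\text{and}\qquad\theta^2-(\theta-v)^2+\tfrac1{16}.$$
Under either distribution, the intended vector wins by at least $3/64$ and has score at least $3/64$.

Each of the $n+3$ vectors has norm at most $10N^2$. Their total norm is thus at most $10N^2\sqrt{n+3}\le21n^{5/2}$. Dividing by $21n^{5/2}$ gives the claim. ∎

To prove Theorem 2, take the family of Lemma 3 and set
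$$G=\min\{\lfloor\gamma_0^2/\gamma^2\rfloor,\ \lfloor T/2^{14}\rfloor\}.$$
Then $\gamma_0/\sqrt G\ge\gamma$ and $Gd_0\le\gamma^{-2}$. Let $p$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ that satisfies the second inequality of (4). Then
$$pT\ge\min\Big\{T,\ \tfrac14\sqrt{GT(K-1)/k}\Big\}\ge32G,$$
so the first inequality holds too.

We also have $G\ge\frac12\min\{\gamma_0^2/\gamma^2,T/2^{14}\}$ and $(K-1)/k\ge\max\{1,K/(2n)\}$. Hence $pT/16$ is at least the right side of (2) for a suitable absolute constant $c$. Lemma 2 now gives the distinguisher. ∎

### 5.4 Proofs of Corollaries 1 and 2 and Theorem 3

*Corollary 1.* Take $T=n^j$, with an integer $j$ such that $\alpha j\ge2$, $\beta j\ge3$ and $\delta j\ge4$. If the conclusion failed, (2) would hold for all large $n$, and Theorem 2 would contradict (A1). For the last assertion, apply the first with $\delta/2$ in place of $\delta$ and with sufficiently small $\alpha,\beta$. ∎

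*Corollary 2.* We may assume that $\delta$ is rational. Take $K=n+3$, $1/\gamma=\lceil1000n^{5/2}\rceil$ and $T=2^{\lceil n^{1-\delta/2}\rceil}$. For $d\le\gamma^{-2}$ we have $F=e^{O(n^{1-\delta})}$, whereas the right side of (2) is at least $c\sqrt T$. So for large $n$, Theorem 2 gives a distinguisher running in time $2^{O(n^{1-\delta/2})}$. This contradicts (A2). ∎

*Theorem 3.* Choose an integer $\sigma\ge1+2/\delta$ and let $T=n^{\sigma-1}$. Let $\psi$ be the predicate given by (A3), which cannot be constant. Encode a tuple $I=(i_1,\dots,i_\ell)$ as $x=(e_{i_1},\dots,e_{i_\ell})/\ell\in\mathbb R^{\ell n}$. Let $D_b^s$ be the law of $x$ given $\psi(s_I)=b$.

For each $v\in\psi^{-1}(1)$, take a rare vector whose score is the number of positions where $s_I$ and $v$ agree. Take a default vector with constant score $\ell-\frac12$. These scores are linear in $x$, the margin is $1/2$, and the total norm is $O(\sqrt n)$. For large $n$ we obtain a $(k,1/n)$-family with $k=|\psi^{-1}(1)|$.

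With probability $1-o(1)$, the secret has between $n/3$ and $2n/3$ ones. Each value of $\psi(s_I)$ then has probability at least $4^{-\ell}$. So in both cases of (A3), with probability $1-o(1)$, the challenge contains at least $T$ tuples with each bit. The first $T$ of each kind form input (I) or (II) of Lemma 2.

Apply that lemma with $G=1$, $K=k+1$ and a rational $p$ such that $\sqrt T/4\le pT\le\sqrt T/2$. An algorithm with $\mathbb EM_T\le\sqrt T/64$ for all large $n$ would give advantage $2/3-o(1)$, contradicting (A3). Finally, $d,1/\gamma\le n^2\le T^\delta$. ∎

### 5.5 Proof of Theorem 4

If rare instances have frequency $p$, the previous distinguisher can only handle about $1/p$ probes, because it cannot answer a probe on a rare instance. We now need to answer almost $1/p^2$ probes. We do so without knowing which instances are rare, by using two randomized tests whose false positives imitate the label noise.

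**The hard problem.** Fix an integer $r\ge\max\{10,4/\delta\}$ and let $n$ be large. Let $P$ be the least prime above $n^{2r}$, and let $Q\le2P^2$ be the least prime above $P^2$. Set
$$T=P^{3r},\qquad B=P^{2r-10},\qquad K=(2n+1)^r+1.$$
Let $\nu$ be the law of the difference of two independent uniform elements of $\{0,\dots,P-1\}$. It is uniform modulo $P$.

Draw $X\in\mathbb Z^{r\times n}$ with independent entries from $\nu$, and put $\tau=Xs$ for a secret $s\in\{0,1\}^n$. The rare classes are indexed by $v\in\{-n,\dots,n\}^r$. The class of $X$ is $v$ if $\tau=Pv$, and it is 1 if $\tau\not\equiv0\pmod P$. These cases are exhaustive because $\|\tau\|_\infty<nP$. An instance is rare with probability at least $P^{-r}$.

The learner sees $x=(X^\top X,X,1)/(3rnP^2)$, which has norm at most 1. Give class 1 the score $\|\tau\|^2$ and class $v$ the score
$$\|\tau\|^2-\|\tau-Pv\|^2+\tfrac12=2Pv^\top Xs-P^2\|v\|^2+\tfrac12 .$$
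These scores are linear in $x$, and the correct class wins by at least $1/2$. Each weight vector has norm at most $9r^2n^3P^4$, so the total norm is at most $P^5/2$ for large $n$. After normalization the margin is at least $\gamma=P^{-5}$.

Thus $d,K,1/\gamma\le T^\delta$ and $T^{2/3-\delta}\le B/16$. Suppose, for a contradiction, that a polynomial-time algorithm has $\mathbb EM_T\le B/16$ on these problems for all $s$ and all large $n$. We attack LWE with modulus $PQ$.

**Lemma 4** *There is a polynomial-time randomized map from a uniform $a\in\mathbb Z_{PQ}^n$ to a triple $(m,m',X)$ with the following properties.*

*(i) The three parts are independent. The vector $m$ is uniform in $\mathbb Z_P^r\setminus\{0\}$, the vector $m'$ is uniform in $\mathbb Z_Q^r$, and $X$ has independent entries from $\nu$.*

*(ii) $X^\top m\equiv a\pmod P$ always.*

*(iii) For every value of $X$, $\ \mathbb P(X^\top m'\not\equiv a \pmod Q\mid X)\le P^{4-r}$.*

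*Proof* The characteristic function $\varphi(\omega)=\mathbb E_{z\sim\nu}e^{2\pi\mathrm i\omega z}$ is a squared modulus, so it is nonnegative. It vanishes at $j/P$ for $j\not\equiv0\pmod P$. The only multiple of $Q$ in the support of $\nu$ is zero, and $\nu(0)=1/P$. Hence
$$\frac1Q\sum_{j=0}^{Q-1}\varphi(\omega+j/Q)=\frac1P\qquad\text{for all }\omega.\tag{5}$$

Draw $m,m'$ as in (i), and consider a column $w\sim\nu^r$. The residue $m^\top w\bmod P$ is uniform. Let $L_y$ be the law of $m'^\top w\bmod Q$ given $m^\top w\equiv y\pmod P$. Fourier inversion on $\mathbb Z_P\times\mathbb Z_Q$ gives, for all $y,y'$,
$$L_y(y')\le\frac{1+\eta(m,m')}Q,\qquad\eta(m,m')=\sum_{j=0}^{P-1}\sum_{j'=1}^{Q-1}\prod_{l=1}^r\varphi\Big(\frac{jm_l}P+\frac{j'm'_l}Q\Big).$$
The terms with $j'=0$ and $j\ne0$ vanish because $m\neq0$ and $P$ is prime. Since $Q$ is prime, (5) gives $\mathbb E_{m'}\eta=P(Q-1)P^{-r}$ for every $m$.

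Generate the columns of $X$ independently. For column $i$, the residues $y=a_i\bmod P$ and $y''=a_i\bmod Q$ are independent and uniform. Draw $y'$ given $y''$ from a maximal coupling of the uniform law with $L_y$. Then draw $w\sim\nu^r$ conditioned on $m^\top w\equiv y\pmod P$ and $m'^\top w\equiv y'\pmod Q$. All these probabilities can be computed by listing the $(2P-1)^r=n^{O(1)}$ possible columns.

For every $(m,m')$, the resulting column has law exactly $\nu^r$. This proves (i), and (ii) holds by construction. Given $(m,m',w)$, the probability that $y''\ne y'$ is
$$\Big(1-\frac1{Q\,L_y(y')}\Big)_+\le\eta(m,m').$$
Take a union bound over the columns, and average over $(m,m')$, which is independent of $X$. The result is at most $nPQ\,P^{-r}\le P^{4-r}$, which proves (iii). ∎

**Simulating the feedback.** In the true problem, a prediction is confirmed with probability $\rho_+=1-\rho+\rho/K$ if it equals the class, and with probability $\rho_-=\rho/K$ otherwise. Call a residue *small* if it has a representative in $[-n^2,n^2]$.

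On each round, take a fresh sample $(a,b)$, apply Lemma 4, and show the learner the instance built from $X$. *Flag* the round if $b\bmod P$ is small. Put
$$\beta_1=\frac{(2n^2+1)P^{r-1}-1}{P^r-1},\qquad\beta_2=\frac{2n^2+1}Q.$$
For large $n$ we have $\beta_1\le\rho/2$ and $\beta_2\le\rho_-$, so the following are valid probabilities.

- If the learner predicts 1, confirm with probability $\rho_-$ when the round is flagged. Otherwise confirm with probability $(\rho_+-\beta_1\rho_-)/(1-\beta_1)$.
- If the learner predicts $v$, confirm with probability $\rho_+$ when $(b-Pm'^\top v)\bmod Q$ is small. Otherwise confirm with probability $(\rho_--\beta_2\rho_+)/(1-\beta_2)$.

**Lemma 5** *Suppose the samples are LWE samples with secret $s$. Then every rare round is flagged. Given the learner's past, the instance and the prediction, the probability of confirmation is exactly correct if the prediction is 1. It is correct to within $P^{4-r}$ for a probe.*

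*Proof* Under this conditioning, $m$, $m'$ and the error $e$ are independent and keep their original laws. By Lemma 4(ii), $b\equiv m^\top\tau+e\pmod P$. If $\tau\equiv0\pmod P$, the round is flagged. Otherwise, for each $e$, it is flagged exactly when $m^\top\tau$ lies in a set of $2n^2+1$ residues containing zero. This has probability $\beta_1$. So prediction 1 is confirmed with probability $\rho_-$ on rare instances and $\rho_+$ on the others.

For a probe $v$, Lemma 4(iii) shows that, except with probability $P^{4-r}$,
$$b-Pm'^\top v\equiv m'^\top(\tau-Pv)+e\pmod Q .$$
The right side is small if $\tau=Pv$. Otherwise $\tau-Pv$ is nonzero modulo $Q$, since its entries are at most $2nP<Q$ in absolute value. The right side is then uniform, and so is small with probability $\beta_2$. Testing the right side would therefore give exactly $\rho_+$ and $\rho_-$ in the two cases. ∎

**The distinguisher.** Run the simulation until the $B$-th probe or the end of round $T$. Accept if at least $B/2$ probes fell on flagged rounds.

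Suppose the samples are uniform. Each flag is then independent of the past and of the current prediction, and has probability $(2n^2+1)/P$. By Markov's inequality, the acceptance probability is at most $2(2n^2+1)/P=o(1)$.

Suppose the samples are LWE samples, and fix $s$. Let $E$ be the event that $B$ probes occur and at least half of the first $B$ fall on rare rounds. In a true run, there are at most $B/2$ mistakes with probability at least $7/8$. There are at least $2B$ rare rounds with probability $1-o(1)$, because their number is binomial with mean at least $P^{2r}$. If both events occur, then more than $B$ rare rounds are predicted correctly, and at most $B/2$ probes fall on other rounds. So $E$ has probability at least $7/8-o(1)$ in a true run.

Now compare the simulated and true transcripts of instances, predictions and feedback, both stopped at the $B$-th probe. By Lemmas 4(i) and 5, their conditional laws differ only in the feedback to probes. Bernoulli laws satisfy $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$, and $\rho_\pm(1-\rho_\pm)\ge\rho/(2K)\ge1/P$. By the chain rule, the divergence between the transcripts is at most
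$$B\cdot P\cdot P^{8-2r}=1/P .$$
By Pinsker's inequality, $E$ has probability at least $7/8-o(1)$ in the simulation as well. On $E$ the distinguisher accepts, because rare rounds are flagged.

The distinguisher runs in time $n^{O(1)}$ and has advantage at least $7/8-o(1)$. This contradicts (A1). ∎

## 6 Conclusions and open problems

If LWE is hard for polynomial time, uniform exploration attains the best exponent of $T$ available to any polynomial-time bandit learner for linear classes with a margin. This holds both without noise and with uniform label noise, although unlimited computation gives a bounded number of mistakes in both cases. If LWE needs nearly exponential time, the kernel one-versus-rest algorithm attains the optimal exponent $2/5$ for horizon-free learning without noise.

Three questions remain. First, the number of classes in Theorem 3 depends on $\delta$, so we do not exclude a polynomial mistake bound for $K=3$. That case is tied to learning an intersection of two halfspaces. Second, Theorem 4 determines only the exponent of $T$, and the optimal dependence on $K$ and $\gamma$ under noise is unknown. Third, it would be useful to know which label models, beyond exactly linear probabilities, permit logarithmic regret in polynomial time.
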